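# One Unlabeled Example Is Enough to Beat Least Squares under Every Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor is often trained before its test distribution is known. We ask whether, in well-specified linear regression with Gaussian noise, one estimator can have smaller risk than least squares on *every* target distribution and at *every* parameter value. With a fixed design this is impossible. We prove that with a random design it is possible in every dimension $d\ge3$. Given enough labeled examples and a *single* unlabeled source example, we construct an estimator that is never worse than least squares, for any source and any target. It is unbiased and strictly better whenever the source has a density and least squares has finite risk. Without unlabeled data, no such estimator exists at any sample size. For a known Gaussian source, we give a closed-form estimator that improves on all targets by a constant factor when the sample size $n$ is proportional to $d$ and the signal-to-noise ratio is bounded. For a Gaussian source with unknown covariance and no unlabeled data, the answer depends on $n$. A basis-independent estimator can beat least squares on all targets exactly when $d+2\le n<2d$, and no estimator can when $n>3d$.

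## 1 Introduction

Under covariate shift, a model is trained on one distribution of inputs and evaluated on another, while the law of the label given the input stays fixed. When the target distribution is known, the learner can tune its regularization to it. Often it is not known, or one model has to serve many targets. In well-specified linear regression the default is then least squares, since shrinkage that helps on one target may hurt on another. This paper asks whether that trade-off is necessary:

> *Can one estimator be better than least squares on every target distribution, whatever the true parameter?*

Classical theory suggests that it cannot. With a fixed design, least squares is admissible for each linear functional of the parameter (Blyth, 1951; Hodges and Lehmann, 1951). Hence the estimator of James and Stein (1961) gains in some directions only by losing in others.

Random designs behave differently. Brown (1990) showed that mean-zero Gaussian regressors make the least squares *intercept* inadmissible, and Spiess (2017) proved a similar result for randomized treatments. Both improve designated coefficients by shrinking the remaining ones, and both use specific knowledge of the covariate distribution. Two questions remain. Can a single coefficient vector be better in all directions at once? If so, what must the learner know about the source? We answer both, with exact finite-sample comparisons.

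**Our contributions.**

1. For $d\ge3$, we construct one estimator that is never worse than least squares, for any source, target, parameter or noise level. It is unbiased and strictly better at every source that has a density and finite least squares risk. It needs two unlabeled source examples if $n\ge2d+1$, and one if $n\ge(d+1)(d+2)/2$.

2. We prove that without unlabeled data, least squares is the only estimator that is never worse than least squares. This holds for all $n$ and $d$.

3. For a known Gaussian source and $d\ge9$, we give a closed-form estimator with an explicit relative gain that is uniform over targets.

4. For a Gaussian source with unknown covariance, we prove that a James–Stein estimator beats least squares on all targets when $d+2\le n<2d$. This threshold is exact among basis-independent estimators. For $n>3d$ we rule out all estimators.

**Fixed design versus random design.** Our estimators lose to least squares in some directions for some realizations of the design, as they must. The random Gram matrix lets us arrange for these losses to cancel on average. What remains is the usual scalar James–Stein gain, multiplied by a positive definite matrix.

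### 1.1 Related work

**Covariate shift.** Shimodaira (2000) showed that in well-specified models, unweighted maximum likelihood is asymptotically the best weighted likelihood estimator. Mourtada (2022) proved that least squares is exactly minimax under random design. Lei, Hu and Lee (2021) designed estimators for a known target and a bounded parameter set. These asymptotic and worst-case results do not decide whether least squares can be dominated.

**Improvement under many losses.** Theobald (1974) observed that comparing all quadratic risks amounts to comparing error matrices. He showed that ridge regression wins this comparison on a bounded set of parameters. Brown (1975) and Shinozaki (1980) studied simultaneous improvement over restricted families of quadratic losses. Matsuda and Strawderman (2022) obtained domination under a matrix loss for a matrix of means, where each quadratic form of the loss still sums over many rows. We treat a single unrestricted vector and all quadratic losses, including those of rank one.

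**Shrinkage under random design.** Stein (1960), Baranchik (1973) and Takada (1979) improved on least squares for prediction under a Gaussian source. The closest works to ours are Brown (1990) and Spiess (2017). The idea of exploiting an ancillary design is Brown's, and Spiess stresses that the improvement can be unbiased. For a known Gaussian source, their constructions can be applied separately to each test point, but the resulting predictions do not come from one coefficient vector. To our knowledge, domination of the full error matrix, its distribution-free form, and the thresholds in Section 5 are new.

**Semi-supervised regression.** Unlabeled data carry no Fisher information about a well-specified conditional model (Zhang and Oles, 2000). Accordingly, the first-order gains of Chakrabortty and Cai (2018) come from misspecification. Krijthe and Loog (2017) gave a never-worse guarantee for loss measured on the training inputs. Yuval and Rosset (2022, 2023) studied the estimator $\Sigma^{-1}X^\top y/n$ and its mixtures with least squares. The estimator of Section 4 is such a mixture, with a James–Stein weight.

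## 2 Background and Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\preceq,\prec$ for the Loewner order. The space $\mathbb S^d$ of symmetric matrices carries the trace inner product. The Wishart law is $\mathcal W_d(\nu,\Sigma)$.

### 2.1 Covariate shift and the error matrix

The covariates $x_1,\dots,x_{n+m}\in\mathbb R^d$ are i.i.d. from a source $P$. The first $n$ have labels
$$y_i=x_i^\top\beta+\varepsilon_i,$$
where the $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the covariates. The other $m$ are unlabeled.

Let $X$ be the $n\times d$ labeled design, let $S=X^\top X$, and let $V=S^{-1}$ when it exists. The least squares estimator is $\hat\beta=X^+y$.

An estimator $\delta\in\mathbb R^d$, possibly randomized, predicts $x^\top\delta$ at $x$. On a target $Q$ with finite second moment matrix $\Sigma_Q$, its excess risk is
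$$R_Q(\delta)=\mathbb E\,(\delta-\beta)^\top\Sigma_Q(\delta-\beta).$$
This equals $\operatorname{Tr}(\Sigma_QM(\delta))$ whenever the error matrix $M(\delta)=\mathbb E(\delta-\beta)(\delta-\beta)^\top$ is finite.

### 2.2 Comparing estimators on all targets

**Definition 2.1.** An estimator $\delta$ is *safe* at $P$ if $R_Q(\delta)\le R_Q(\hat\beta)$ for all $Q,\beta,\sigma$. It *beats least squares* at $P$ if both error matrices are finite and $M(\delta)\prec M(\hat\beta)$ for all $\beta,\sigma$.

Beating least squares thus means having strictly smaller risk on every target with $\Sigma_Q\ne0$. None of our estimators uses $\sigma$. All of our impossibility results hold even when $\sigma=1$ is known.

**Assumption A.** The source $P$ has a Lebesgue density and $\mathbb E\operatorname{Tr}V<\infty$.

The second condition says that least squares has finite risk.

## 3 Arbitrary Source Distributions

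### 3.1 Improving on least squares

**Theorem 3.1.** *Let $d\ge3$. Suppose that $m=2$ and $n\ge2d+1$, or that $m=1$ and $n\ge(d+1)(d+2)/2$. There is an estimator, not depending on $P$, that is safe at every $P$. At every $P$ satisfying Assumption A, it is unbiased and beats least squares.*

Knowledge of the source can replace the unlabeled examples.

**Theorem 3.2.** *Let $d\ge3$, $n\ge d+2$ and $m=0$. For every $P$ satisfying Assumption A, there is an unbiased estimator, depending on $P$, that beats least squares at $P$.*

Both theorems use the following construction.

*Step 1: a pilot correction.* Let $(X_0,y_0)$ be the first $n_0\ge d+1$ labeled examples, with Gram matrix $S_0$ and residual sum of squares $\mathrm{RSS}_0$. If $S_0$ is invertible, form the James–Stein correction
$$f=-\frac{(d-2)\,\mathrm{RSS}_0}{n_0-d+2}\cdot\frac{\tilde\theta}{\|\tilde\theta\|^2},\qquad \tilde\theta=S_0^{-1/2}X_0^\top y_0 .$$

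*Step 2: a centered random matrix.* Call the covariates outside the pilot, labeled or not, the *pool*. Choose a function $W$ of the covariates that includes $X_0$, such that the conditional law of $V$ given $W$ is known.

Put $\tilde V=S_0^{1/2}VS_0^{1/2}$, and let $\mathcal C:\mathbb S^d\to\mathbb S^d$ be its conditional covariance operator. Call $W$ *good* if $S_0$ and $\mathcal C$ are invertible. For good $W$, set
$$Z=\mathcal C^{-1}\big(\tilde V-\mathbb E[\tilde V\mid W]\big),\qquad A=Z-\tfrac12\operatorname{Tr}(Z)I,\qquad \alpha=\mathbb E[\|A\|^2\mid W].$$

*Step 3: the estimator.* If $W$ is good, output
$$\delta=\hat\beta+\frac1{2\alpha}S_0^{-1/2}Af.\tag{1}$$
Otherwise output $\hat\beta$.

In Theorem 3.1, $W$ consists of $X_0$ and the unordered pool. Given $W$, the unlabeled points are a uniformly random subset of the pool, whatever $P$ is. The conditional expectations above are then averages of $O(d^2)$ terms.

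**Remark (Role of the noise distribution).** Gaussian noise is used only to show that $f$ reduces the scalar squared error of $\tilde\theta$. Steps 2 and 3 convert any such scalar improvement into an unbiased improvement in every direction.

### 3.2 Impossibility results

The unlabeled example in Theorem 3.1 cannot be dropped.

**Theorem 3.3.** *Let $m=0$, and let $n$ and $d$ be arbitrary. If $\delta$ is safe at every finitely supported $P$, then for every design $X$ we have $\delta=\hat\beta$ almost surely.*

Theorem 5.3 shows that the obstruction is not confined to discrete sources. The condition $d\ge3$ is also needed, by the classical argument for low-dimensional admissibility (cf. James and Stein, 1961). We include a short proof.

**Proposition 3.4.** *Let $d\le2$ and let $m$ be arbitrary. Suppose that $S$ is almost surely invertible and $\mathbb E\|V\|^2<\infty$. Any estimator that is safe at $P$ equals $\hat\beta$ almost surely, even if it depends on $P$.*

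## 4 Application: A Gaussian Source with Known Covariance

The gain of estimator (1) may be small. For a known source $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, a simpler estimator has a substantial gain. Here $M(\hat\beta)=\sigma^2\Sigma^{-1}/(n-d-1)$. Define
$$\hat\sigma^2=\frac{\|y-X\hat\beta\|^2}{n-d+2},\qquad \lambda=\frac{n-d}{n-d+2},\qquad b^2=\frac{\beta^\top\Sigma\beta}{\sigma^2},$$
and
$$\delta_{\rm mix}=\hat\beta-\frac{(d-5)\hat\sigma^2}{\|X\hat\beta\|^2}\Big(\hat\beta-\frac1n\Sigma^{-1}X^\top y\Big).$$

**Theorem 4.1.** *Let $d\ge9$ and $n\ge d+2$. For all $\beta$ and $\sigma$,*
$$M(\delta_{\rm mix})\preceq\Big(1-\frac{\lambda(d-5)^3}{n^2(d+nb^2)}\Big)M(\hat\beta).$$
*At $\beta=0$,*
$$M(\delta_{\rm mix})=\Big(1-\frac{\lambda(d+1)^2(d-5)}{n\,d\,(d-2)}\Big)M(\hat\beta).$$

**Remark (Size of the gain).** Let $n\to\infty$ with $d/n\to\gamma\in(0,1)$ and $b$ fixed. Uniformly over targets, the limiting ratio of the two risks is at most $1-\gamma^3/(\gamma+b^2)$. At $\beta=0$ the ratio tends to $1-\gamma$, so the error matrix is asymptotic to the inverse Fisher information $\sigma^2\Sigma^{-1}/n$.

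## 5 A Gaussian Source with Unknown Covariance

In this section $d\ge3$, and the learner knows only that $P$ lies in $\mathcal G=\{\mathcal N(0,\Sigma):\Sigma\succ0\}$. We take $n\ge d+2$, so that least squares has finite risk, and $m=0$ unless stated otherwise.

### 5.1 Improvement below $n=2d$

**Theorem 5.1.** *Let $d+2\le n<2d$ and $0<c<2(2d-n)/(n-d-1)$. Then*
$$\delta_{\rm JS}=\Big(1-\frac{c\,\hat\sigma^2}{\|X\hat\beta\|^2}\Big)\hat\beta$$
*beats least squares at every $P\in\mathcal G$.*

The difficult target direction is $\Sigma\beta$, where shrinkage creates bias. Empirical correlations between features leak noise from the other directions into this one, and shrinkage reduces that noise. When $n<2d$, the reduction outweighs the cost.

### 5.2 Optimality of least squares

Call $\delta$ *basis-independent* if $\delta(XB,y)=B^{-1}\delta(X,y)$ for every invertible $B$. Both $\hat\beta$ and $\delta_{\rm JS}$ have this property on full-rank designs.

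**Theorem 5.2.** *If $n\ge2d$, every basis-independent estimator that is safe on $\mathcal G$ equals $\hat\beta$ almost surely.*

**Theorem 5.3.** *If $n>3d$, every estimator that is safe on $\mathcal G$ equals $\hat\beta$ almost surely.*

The proofs follow the averaging method of Blyth (1951), with a target that varies with the parameter. A single unlabeled example reverses the conclusion of Theorem 5.3.

**Proposition 5.4.** *If $m=1$ and $n\ge2d+1$, one unbiased estimator beats least squares at every $P\in\mathcal G$.*

## 6 Conclusion and Discussion

In dimension at least three, least squares can be improved on all targets simultaneously. If nothing is known about the source, this is impossible with labeled data alone, and one or two unlabeled examples make it possible. For Gaussian sources with unknown covariance, labeled data suffice only up to a sample size linear in $d$.

Some cases are not settled here. For such Gaussian sources with $2d\le n\le3d$, we rule out only basis-independent estimators. We do not claim that the sample sizes in Theorem 3.1 are minimal, and we do not determine the largest possible distribution-free gain. Extensions to nonlinear models also remain open.

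## References

- Baranchik, A. J. (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *Ann. Statist.* 1.
- Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22.
- Brown, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). *JASA* 70.
- Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.* 18.
- Chakrabortty, A. and Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. *Ann. Statist.* 46.
- Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Second Berkeley Symposium.*
- James, W. and Stein, C. (1961). Estimation with quadratic loss. *Fourth Berkeley Symposium.*
- Krijthe, J. H. and Loog, M. (2017). Projected estimators for robust semi-supervised classification. *Machine Learning* 106.
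- Lei, Q., Hu, W. and Lee, J. D. (2021). Near-optimal linear regression under distribution shift. *ICML.*
- Matsuda, T. and Strawderman, W. E. (2022). Estimation under matrix quadratic loss and matrix superharmonicity. *Biometrika* 109.
- Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50.
- Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley.
- Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statist. Plann. Inference* 90.
- Shinozaki, N. (1980). Estimation of a multivariate normal mean with a class of quadratic loss functions. *JASA* 75.
- Spiess, J. (2017). Unbiased shrinkage estimation. arXiv:1708.06436.
- Stein, C. (1960). Multiple regression. In *Contributions to Probability and Statistics.* Stanford University Press.
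- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- Takada, Y. (1979). A family of minimax estimators in some multiple regression problems. *Ann. Statist.* 7.
- Theobald, C. M. (1974). Generalizations of mean square error applied to ridge regression. *JRSS B* 36.
- Yuval, O. and Rosset, S. (2022). Semi-supervised empirical risk minimization: using unlabeled data to improve prediction. *Electron. J. Statist.* 16.
- Yuval, O. and Rosset, S. (2023). Mixed semi-supervised generalized-linear-regression with applications to deep-learning and interpolators. arXiv preprint.
- Zhang, T. and Oles, F. J. (2000). A probability analysis on the value of unlabeled data for classification problems. *ICML.*

## A Proofs for Section 3

### A.1 Proofs for Theorems 3.1 and 3.2

The first lemma computes the gain, and the second shows that it occurs almost surely.

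**Lemma A.1.** *Let $d\ge3$. For good $W$, estimator (1) satisfies $\mathbb E[\delta\mid W]=\beta$ and*
$$\mathbb E[(\delta-\beta)(\delta-\beta)^\top\mid W]\preceq\mathbb E[(\hat\beta-\beta)(\hat\beta-\beta)^\top\mid W]-\frac{\mathbb E[\|f\|^2\mid W]}{4\alpha}S_0^{-1}.$$
*The subtracted matrix is positive definite.*

**Lemma A.2.** *If $P$ has a density and $n_0\ge d+1$, then $W$ is almost surely good in each of these cases:*

1. *$m=2$, $n_0=n-d$, and $W$ is $X_0$ with the unordered pool.*
2. *$m=1$, $n_0=n-d(d+1)/2$, and $W$ is $X_0$ with the unordered pool.*
3. *$m=0$, $n_0=n-1$, and $W=X_0$.*
4. *$P\in\mathcal G$, $m=1$, $n_0=n-d$, and $W$ is $X_0$ with the Gram matrix of the pool.*

**Proof of Theorems 3.1 and 3.2.** For Theorem 3.1, use case 1 or 2. The sample size conditions give $n_0\ge d+1$. Given $W$, the pool is in uniformly random order, so $\delta$ does not depend on $P$.

By Lemma A.1, the conditional risk of $\delta$ on any target is at most that of $\hat\beta$ when $W$ is good. The estimators coincide otherwise. Averaging over $W$ proves safety.

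Under Assumption A, $W$ is almost surely good and $M(\hat\beta)$ is finite. Averaging Lemma A.1 then gives $M(\delta)\prec M(\hat\beta)$ and $\mathbb E\delta=\beta$. Theorem 3.2 follows in the same way from case 3. ∎

**Proof of Lemma A.1.** All expectations are conditional on $W$. Since $0\prec\tilde V\preceq I$, the matrices $Z$ and $A$ are bounded. By the definition of $\mathcal C$,
$$\mathbb EZ=0,\qquad \mathbb E[\langle Z,B\rangle\tilde V]=B\quad\text{for all }B\in\mathbb S^d.$$
Fix vectors $v,w$ and a unit vector $u$. Taking $B=(uv^\top+vu^\top)/2$ and $B=I$ gives
$$\mathbb E[(u^\top Zv)(u^\top\tilde Vw)]=\tfrac12\langle v,w\rangle+\tfrac12\langle u,v\rangle\langle u,w\rangle,\qquad \mathbb E[\operatorname{Tr}(Z)\,u^\top\tilde Vw]=\langle u,w\rangle.$$
The terms that depend on $u$ therefore cancel in
$$\mathbb E[(u^\top Av)(u^\top\tilde Vw)]=\tfrac12\langle v,w\rangle.\tag{2}$$
In particular, $\alpha>0$.

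Put $e=\tilde\theta-S_0^{1/2}\beta$ and $\zeta=S_0^{-1/2}\sum_{n_0<i\le n}x_i\varepsilon_i$. Then
$$S_0^{1/2}(\hat\beta-\beta)=\tilde V(e+\zeta).$$
The vector $\zeta$ has mean zero given the covariates and the pilot noise. Given $W$, the pair $(e,f)$ is independent of $(A,\tilde V)$. Hence (2) yields
$$
\begin{aligned}
\mathbb E\langle u,S_0^{1/2}(\delta-\beta)\rangle^2-\mathbb E\langle u,S_0^{1/2}(\hat\beta-\beta)\rangle^2
&=\frac{\mathbb E\langle f,e\rangle}{2\alpha}+\frac{\mathbb E(u^\top Af)^2}{4\alpha^2}\\
&\le\frac{2\mathbb E\langle f,e\rangle+\mathbb E\|f\|^2}{4\alpha}.
\end{aligned}
$$

Now $e\sim\mathcal N(0,\sigma^2I)$ is independent of $\mathrm{RSS}_0\sim\sigma^2\chi^2_{n_0-d}$. Gaussian integration by parts (Stein, 1981), with $\operatorname{div}(\theta/\|\theta\|^2)=(d-2)/\|\theta\|^2$, gives
$$-\mathbb E\langle f,e\rangle=\mathbb E\|f\|^2=(d-2)^2\sigma^4\frac{n_0-d}{n_0-d+2}\,\mathbb E\|\tilde\theta\|^{-2}\in(0,\infty).$$
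This proves the matrix inequality. Finally, $\mathbb E[Af]=\mathbb EA\cdot\mathbb Ef=0$, which proves unbiasedness. ∎

**Proof of Lemma A.2.** The matrix $S_0$ is almost surely invertible. The operator $\mathcal C$ is invertible exactly when no affine hyperplane of $\mathbb S^d$ carries the conditional law of $V$.

*Cases 1 and 2.* Fix $S_0\succ0$. The finitely many possible values of $V$ are rational functions of the pool. They fail to span $\mathbb S^d$ affinely only where certain minors vanish. This is a Lebesgue null set as soon as one pool gives a full span. By a linear change of variables, it suffices to exhibit such a pool for one $S_0$. We take short vectors $z_i$ and $S_0=I-\sum_iz_iz_i^\top$.

In case 1, let the pool consist of two zero vectors and a basis $z_1,\dots,z_d$ with no orthogonal pair.

- If the two zero vectors are unlabeled, then $V=I$.
- If $z_i$ and a zero vector are unlabeled, then $V-I=z_iz_i^\top/(1-\|z_i\|^2)$.
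- If $z_i$ and $z_j$ are unlabeled, then $V-I=B(I_2-B^\top B)^{-1}B^\top$ with $B=[z_i,z_j]$. The coefficient of $z_iz_j^\top+z_jz_i^\top$ is a nonzero multiple of $\langle z_i,z_j\rangle$.

These differences span $\mathbb S^d$.

In case 2, take one zero vector and $d(d+1)/2$ vectors whose matrices $z_iz_i^\top$ form a basis of $\mathbb S^d$. The possible values of $V$ are $I$ and $I+z_iz_i^\top/(1-\|z_i\|^2)$, which again have full affine span.

*Cases 3 and 4.* Here $V=(B\pm xx^\top)^{-1}$, where $B\succ0$ is determined by $W$ and $x$ has a conditional density. In case 3, the sign is plus, $B=S_0$ and $x=x_n$.

In case 4, the sign is minus, $x=x_{n+1}$ and $B=S_0+S_1$, where $S_1$ is the Gram matrix of the pool. Given $W$, the pool matrix is $US_1^{1/2}$, with $U$ a uniform $(d+1)\times d$ matrix with orthonormal columns. A row of $U$ has a density on the unit ball, so $x$ has a conditional density.

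Suppose that $\operatorname{Tr}(CV)$ is conditionally constant for some $C\in\mathbb S^d$. By the Sherman–Morrison formula, there is a constant $c$ such that
$$x^\top B^{-1}CB^{-1}x=c\,(1\pm x^\top B^{-1}x)$$
on a set of positive measure. This polynomial identity then holds everywhere. Setting $x=0$ gives $c=0$, and hence $C=0$. ∎

### A.2 Proof of Theorem 3.3

Take $\sigma=1$ and fix distinct points $z_1,\dots,z_r$. For a count vector $N=(N_1,\dots,N_r)$ with sum $n$, consider all ordered designs in which $z_i$ appears $N_i$ times. Let $C_N(\beta)$ be the sum, over these designs, of the conditional error matrix of $\delta$ minus that of $\hat\beta$. Safety makes these matrices finite. By homogeneity, it also gives
$$\sum_NC_N(\beta)\prod_ip_i^{N_i}\preceq0\qquad\text{for all }\beta\text{ and all }p_1,\dots,p_r>0.$$

Call $N$ *bad* if $\delta\ne\hat\beta$ with positive probability on some design with these counts. If $N$ is not bad, then $C_N\equiv0$. Set $p_i=t^{(n+1)^{i-1}}$, so that distinct count vectors have distinct exponents $\sum_iN_i(n+1)^{i-1}$.

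Suppose a bad $N$ exists, and take the one with the smallest exponent. Dividing by that power of $t$ and letting $t\downarrow0$ gives $C_N(\beta)\preceq0$ for all $\beta$.

Now fix one design with counts $N$. Consider the estimator that permutes the labeled examples uniformly at random and then applies $\delta$. Its error matrix is at most that of $\hat\beta$ for all $\beta$. By Lemma D.1 it equals $\hat\beta$ almost surely, so $N$ is not bad. This is a contradiction. Since the points $z_i$ were arbitrary, the theorem follows. ∎

### A.3 Proof of Proposition 3.4

Take $\sigma=1$ and use the notation of Lemma D.2. Let $\eta(\beta)=\eta_L(\|\beta\|)$ be the cutoff from (11). Safety, Tonelli's theorem and integration by parts give
$$0\ge\mathbb E\int\eta^2\operatorname{Tr}(M_S-V)\,d\beta\ge\mathbb E\int\big(\eta^2\|G\|^2-4\eta\,G^\top V\nabla\eta\big)\,d\beta.$$
Since $4st\le s^2/2+8t^2$, it follows that
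$$\mathbb E\int\eta^2\|G\|^2\,d\beta\le16\,\mathbb E\|V\|^2\int\|\nabla\eta\|^2\,d\beta.$$
For $d\le2$, the right side tends to zero as $L\to\infty$, by (11). Hence $G\equiv0$ almost surely, and Lemma D.2 gives $\delta=\hat\beta$. ∎

## B Proofs for Section 4

We derive a risk formula that covers both $\delta_{\rm mix}$ and $\delta_{\rm JS}$. By a change of variables, assume $\Sigma=I$, $\sigma=1$ and $\beta=be_1$. Put $k=n-d-1$, so that $M(\hat\beta)=I/k$. Both estimators have the form
$$\delta=\hat\beta-\frac{c\,\hat\sigma^2}{\|X\hat\beta\|^2}\,(\hat\beta-sX^\top y),\qquad s\in\{0,1/n\}.$$

Write $X=UT$, with $\tau,a,T_2$ as in Fact D.3. Let $w=U^\top y=(w_1,w_\perp)$ and $q=\|w\|^2=\|X\hat\beta\|^2$. Given $T$, we have $w\sim\mathcal N(b\tau e_1,I)$. Define the following functions of $t=\tau^2$:
$$F=\mathbb E[q^{-1}\mid\tau],\qquad F_\perp=\mathbb E[\|w_\perp\|^2q^{-2}\mid\tau],\qquad F_\parallel=F-F_\perp,$$
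$$\rho=1-st,\qquad \Psi=2(d-1)F-(c+4)F_\perp.$$

**Lemma B.1.** *For $d\ge3$, we have $M(\delta)-M(\hat\beta)=\lambda\operatorname{diag}(\Delta_\parallel,\Delta_\perp I_{d-1})$, where*
$$\Delta_\parallel=c\,\mathbb E\big[\tau^{-2}\big(2\rho(F-2F_\perp)+c\rho^2F_\parallel-\Psi/k\big)\big],\tag{3}$$
$$(d-1)\Delta_\perp=c\,\mathbb E\big[-(1/k-s)\Psi+cs^2\big((d-1)F_\parallel-F_\perp\big)\big].\tag{4}$$

**Lemma B.2.** *For $d\ge3$, the function $F_\perp$ is nonincreasing and convex in $t$, and $F_\perp\le(d-1)F/d$. For $d\ge4$, we also have $-tF'\le F$ and $t^2F''\le2F$.*

**Proof of Theorem 4.1.** Take $c=d-5$ and $s=1/n$. Then
$$\Psi=(d-1)(F+F_\parallel),\qquad \frac1k-\frac1n=\frac{d+1}{nk}\ge\frac c{n^2}.$$
Jensen's inequality gives $\mathbb EF\ge1/(d+nb^2)$. By (4),
$$\Delta_\perp\le-\frac{c(d+1)}{nk}\,\mathbb EF\le-\frac{c^3}{n^2k(d+nb^2)}.$$

For (3), use $\mathbb E[\tau^{-2}h(\tau^2)]=\mathbb E_*[h(t)]/(n-2)$, where $t\sim\chi^2_{n-2}$ under $\mathbb E_*$. Integration by parts gives $\mathbb E_*[(t-n+2)h]=2\mathbb E_*[th']$. Applying this once, and then again with $\rho h$ in place of $h$, gives
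$$\mathbb E_*[\rho h]=\frac2n\mathbb E_*[h-th'],\qquad \mathbb E_*[\rho^2h]=\frac2n\mathbb E_*h+\frac4{n^2}\mathbb E_*[t^2h''].$$
Using Lemma B.2, we bound the three terms in (3):
$$
\begin{aligned}
2\,\mathbb E_*[\rho(F-2F_\perp)]&\le\frac8n\mathbb E_*F,\\
c\,\mathbb E_*[\rho^2F_\parallel]&\le\frac{2c}n\mathbb E_*F_\parallel+\frac{8c}{nk}\mathbb E_*F,\\
-\frac1k\mathbb E_*\Psi&\le-\frac{d-1}n\mathbb E_*[F+F_\parallel]-\frac{d^2-1}{nk}\mathbb E_*F.
\end{aligned}
$$
For $d\ge9$, the right sides add up to
$$-\frac{d-9}n\mathbb E_*F_\perp-\frac{d^2-8d+39}{nk}\mathbb E_*F\le-\frac{c^2}{nk}\mathbb E_*F.$$
Jensen's inequality again gives $\mathbb E_*F\ge1/(d+nb^2)$. Thus $\Delta_\parallel\le-c^3/(n^2k(d+nb^2))$, which proves the first claim.

At $\beta=0$, the error matrix is a multiple of $I$ by rotation invariance. There $F=1/(d-2)$, $F_\parallel=F/d$ and $F_\perp=(d-1)F_\parallel$. Equation (4) gives $\Delta_\perp=-c(d+1)^2/(nkd(d-2))$, which proves the second claim. ∎

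**Proof of Lemma B.1.** The variable $\hat\sigma^2$ is independent of $(T,w)$, and $\mathbb E\hat\sigma^2=\mathbb E\hat\sigma^4=\lambda$. The risk difference is therefore $\lambda$ times the one obtained by replacing $\hat\sigma^2$ with $1$. We make this replacement. Invariance under orthogonal maps fixing $e_1$ gives the diagonal form.

Put $\phi=c/q$, $\xi=w_1-b\tau$ and $r=\|w_\perp\|^2$. Since $\hat\beta=T^{-1}w$ and $X^\top y=T^\top w$,
$$\tau(\delta_1-b)=\xi-\rho\phi w_1-(1-\phi)\,a^\top T_2^{-1}w_\perp,$$
$$\delta_\perp=(1-\phi)T_2^{-1}w_\perp+s\phi\,(aw_1+T_2^\top w_\perp).$$

Condition on $(\tau,w_1,r)$. Then $a$, $T_2$ and the direction of $w_\perp$ are independent, and that direction is uniform. By Fact D.3, the conditional means of $\|T_2^{-1}w_\perp\|^2$ and $\|T_2^\top w_\perp\|^2$ are $r/k$ and $(n-1)r$. The inner product of these two vectors is $r$. Subtract the case $\phi=0$ and use $ns^2=s$ to obtain
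$$\Delta_\parallel=\mathbb E\big[\tau^{-2}\big(-2\rho\phi\xi w_1+\rho^2\phi^2w_1^2+(\phi^2-2\phi)r/k\big)\big],$$
$$(d-1)\Delta_\perp=\mathbb E\big[(1/k-s)(\phi^2-2\phi)r+s^2\phi^2\big((d-1)w_1^2-r\big)\big].$$

Gaussian integration by parts gives
$$\mathbb E[\xi w_1/q\mid\tau]=2F_\perp-F,\qquad \mathbb E[r/q\mid\tau]=(d-1)F-2F_\perp.$$
In particular, $\mathbb E[(\phi^2-2\phi)r\mid\tau]=-c\Psi$. Substitution proves (3) and (4). ∎

**Proof of Lemma B.2.** Given $t$, the variable $w_1^2$ has the law of $\chi^2_{1+2J}$ with $J\sim\mathrm{Poisson}(b^2t/2)$. It is independent of $\|w_\perp\|^2\sim\chi^2_{d-1}$. Hence $F=\mathbb Eg(J)$ and $F_\perp=\mathbb Eg_\perp(J)$, where
$$g(j)=\frac1{d+2j-2},\qquad g_\perp(j)=\frac{d-1}{(d+2j)(d+2j-2)}\le\frac{d-1}d\,g(j).$$
Let $D$ be the backward difference in $j$. Differentiating the Poisson weights gives
$$tF'=\mathbb E[J\,Dg(J)],\qquad t^2F''=\mathbb E[J(J-1)D^2g(J)],$$
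and likewise for $F_\perp$. The sequence $g_\perp$ is decreasing and convex, which proves the claims about $F_\perp$. For $d\ge4$,
$$-j\,Dg(j)=\frac{2j}{d+2j-4}\,g(j)\le g(j)\qquad(j\ge1),$$
$$j(j-1)D^2g(j)=\frac{2(2j)(2j-2)}{(d+2j-4)(d+2j-6)}\,g(j)\le2g(j)\qquad(j\ge2).$$
Taking expectations proves the claims about $F$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

Apply Lemma B.1 with $s=0$, so that $\rho=1$. The hypothesis on $c$ reads $0<c<2(d-1)/k-2$. Since $k\ge1$, it implies $c+4<2d$. Lemma B.2 then gives $\Psi>0$, so $\Delta_\perp<0$ by (4).

The expression multiplying $\tau^{-2}$ in (3) equals
$$\Big(2+c-\frac{2(d-1)}k\Big)F-(c+4)\Big(1-\frac1k\Big)F_\perp<0.$$
Hence $\Delta_\parallel<0$ as well. ∎

### C.2 Proof of Theorem 5.2

Take $\Sigma=I$ and $\sigma=1$, and write $X=UT$. Basis independence gives $\delta(X,y)=T^{-1}\delta(U,y)$. The conditional bias in Lemma D.2 is therefore
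$$G(\beta)=T^{-1}H(T\beta),\qquad H(\mu)=\mathbb E\,\delta(U,U\mu+\varepsilon)-\mu.$$
The map $H$ is smooth. For orthogonal $O$, the matrices $UO$ and $U$ have the same law, so $H(O\mu)=OH(\mu)$. Thus $H(\mu)=h(\|\mu\|)\mu/\|\mu\|$ for a smooth function $h$ with $h(0)=0$.

Let $\beta=be_1$ with $b>0$. Then $T\beta=b\tau e_1$, $G_1=h(b\tau)/\tau$, and
$$\nabla G\,V=T^{-1}\operatorname{diag}\Big(h'(b\tau),\frac{h(b\tau)}{b\tau}I_{d-1}\Big)T^{-\top}.$$
The first row of $T^{-1}$ is $\tau^{-1}(1,-a^\top T_2^{-1})$. By Fact D.3 and $n\ge2d$,
$$p:=\mathbb E\|T_2^{-\top}a\|^2=\frac{d-1}{n-d-1}\le1.$$
Lemma D.2 now gives
$$\mathbb E[(M_S-V)_{11}\mid\tau]\ge\tau^{-2}\Big(2h'(b\tau)+2p\,\frac{h(b\tau)}{b\tau}+h(b\tau)^2\Big).$$

Multiply by $b^p\eta_L(b)^2$ and integrate over $b>0$ and $\tau$. By safety and Tonelli's theorem, the left side becomes nonpositive. On the right, integrate by parts using
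$$b^p\Big(h'(b\tau)+p\,\frac{h(b\tau)}{b\tau}\Big)=\frac1\tau\frac{d}{db}\big(b^ph(b\tau)\big).$$
There is no boundary term. The inequality $4st\le s^2/2+8t^2$ and (11) yield
$$\mathbb E\Big[\tau^{-2}\int_0^\infty b^p\eta_L(b)^2h(b\tau)^2\,db\Big]\le\frac{16\,\mathbb E\tau^{-4}}{\log L}.$$
Since $n\ge6$, we have $\mathbb E\tau^{-4}<\infty$. Letting $L\to\infty$ gives $h\equiv0$. Hence $G\equiv0$, and Lemma D.2 gives $\delta=\hat\beta$. ∎

### C.3 Proof of Theorem 5.3

For $S\succ0$ and $\beta\ne0$, write $\|\beta\|_S^2=\beta^\top S\beta$ and define the positive definite matrix
$$K_S(\beta)=\|\beta\|_S^{2-d}\,V+(d-2)\|\beta\|_S^{-d}\,\beta\beta^\top.$$
Up to a constant, this is the Oseen tensor of fluid mechanics in the metric $S$. The row divergences of its two terms are $-(d-2)\|\beta\|_S^{-d}\beta$ and $(d-2)\|\beta\|_S^{-d}\beta$. Therefore
$$\operatorname{div}K_S=0\qquad\text{on }\mathbb R^d\setminus\{0\}.\tag{5}$$
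The next lemma shows that this field arises from a mixture of sources and one-point targets.

**Lemma C.1.** *For $d\ge3$, there is $C_d\in(0,\infty)$ such that, for all $S\succ0$ and $\beta\ne0$,*
$$\int_{\Lambda\succ0}\frac{\Lambda^{-1}\beta\beta^\top\Lambda^{-1}}{(\beta^\top\Lambda^{-1}\beta)^{d/2}}\,(\det\Lambda)^{(d-2)/2}e^{-\operatorname{Tr}(S\Lambda)/2}\,d\Lambda=C_d\,(\det S)^{-(2d-1)/2}\,SK_S(\beta)S.$$

**Proof of Theorem 5.3.** Take $\sigma=1$. The law of $X$ given $S$ does not depend on $\Sigma$. Hence neither do the functions $M_S$ and $G$ of Lemma D.2.

*Step 1: mixing sources and targets.* Fix $\beta\ne0$ and $\Lambda\succ0$. Apply safety to the source $\mathcal N(0,(I+\Lambda)^{-1})$ and the target concentrated at $u=\Lambda^{-1}\beta$. The Wishart density gives
$$\int u^\top M_Su\;\omega(S)e^{-\operatorname{Tr}(S\Lambda)/2}\,dS\le\int u^\top Vu\;\omega(S)e^{-\operatorname{Tr}(S\Lambda)/2}\,dS,$$
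where $\omega(S)=(\det S)^{(n-d-1)/2}e^{-\operatorname{Tr}(S)/2}$.

Multiply by $(\beta^\top\Lambda^{-1}\beta)^{-d/2}(\det\Lambda)^{(d-2)/2}$ and integrate over $\Lambda$. Both integrands are nonnegative. By Lemma C.1, the resulting weight on $S$ is proportional to
$$(\det S)^{(n-3d)/2}e^{-\operatorname{Tr}(S)/2}.$$
After normalization, this is the density of $\mathcal W_d(n',I)$ with $n'=n-2d+1\ge d+2$. Write $\mathbb E'$ for expectation under this law. We have shown that
$$\mathbb E'\operatorname{Tr}(SK_SS\,M_S)\le\mathbb E'\operatorname{Tr}(SK_SS\,V)\qquad\text{for all }\beta\ne0.\tag{6}$$

*Step 2: integrability.* Apply Fact D.3 with $n'$ in place of $n$. The right side of (6) equals
$$(2d-2)\|\beta\|^{2-d}\,\mathbb E'\tau^{2-d},\tag{7}$$
which is locally integrable in $\beta$.

Next, $S_{11}=\tau^2$ and $V_{11}=\tau^{-2}(1+\|T_2^{-\top}a\|^2)$. By rotation invariance, every unit vector $\theta$ satisfies
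$$\mathbb E'[\theta^\top K_S(\theta)\theta]=\Big(d-1+\frac{d-1}{n'-d-1}\Big)\mathbb E'\tau^{-d}<\infty.$$
Let $\eta(\beta)=\eta_L(\|\beta\|)$. Since $K_S$ is homogeneous of degree $2-d$, polar coordinates and (11) give
$$\mathbb E'\int\nabla\eta^\top K_S\nabla\eta\,d\beta\le\frac{C_{n,d}}{\log L}.\tag{8}$$

*Step 3: integration by parts.* Fix $S$ and put $H=SG$. Lemma D.2 implies
$$\operatorname{Tr}\big(SK_SS(M_S-V)\big)\ge2\operatorname{Tr}(K_S\nabla H)+H^\top K_SH.$$
Multiply by $\eta^2$ and integrate by parts using (5). The origin contributes nothing: $H$ is smooth and $K_S=O(\|\beta\|^{2-d})$, so the boundary term on a sphere of radius $r$ is $O(r)$. We obtain
$$
\begin{aligned}
\int\eta^2\operatorname{Tr}\big(SK_SS(M_S-V)\big)\,d\beta
&\ge\int\big(\eta^2H^\top K_SH-4\eta H^\top K_S\nabla\eta\big)\,d\beta\\
&\ge\int\big(\tfrac12\eta^2H^\top K_SH-8\nabla\eta^\top K_S\nabla\eta\big)\,d\beta.
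\end{aligned}
\tag{9}
$$
By (6), (7) and Tonelli's theorem, the left side of (9) has nonpositive expectation under $\mathbb E'$. Together with (8), this gives
$$\mathbb E'\int\eta^2H^\top K_SH\,d\beta\le\frac{16\,C_{n,d}}{\log L}.$$
Let $L\to\infty$. Since $K_S\succ0$, we conclude that $G\equiv0$ for Lebesgue almost every $S\succ0$. Lemma D.2 gives $\delta=\hat\beta$. ∎

**Proof of Lemma C.1.** Up to a positive constant, the integral is $(\det S)^{-(2d-1)/2}$ times
$$\mathbb E\big[(\beta^\top\Lambda^{-1}\beta)^{-d/2}\Lambda^{-1}\beta\beta^\top\Lambda^{-1}\big],\qquad\Lambda\sim\mathcal W_d(2d-1,S^{-1}).$$
Replacing $\Lambda$ by $S^{1/2}\Lambda S^{1/2}$ and $\beta$ by $S^{1/2}\beta$ reduces the claim to $S=I$. Rotation and homogeneity reduce it further to $\beta=e_1$.

Block inversion gives $\Lambda^{-1}e_1=\xi^{-1}(1,-v)$, where $\xi=\Lambda_{11}-\Lambda_{12}\Lambda_{22}^{-1}\Lambda_{21}$ and $v=\Lambda_{22}^{-1}\Lambda_{21}$. By Fact D.3, $\xi\sim\chi^2_d$ is independent of $v$, and
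$$\mathbb Ev=0,\qquad \mathbb Evv^\top=\mathbb E\Lambda_{22}^{-1}=\frac{I_{d-1}}{d-1}.$$
The expectation is therefore
$$\mathbb E[\xi^{d/2-2}]\operatorname{diag}\Big(1,\frac{I_{d-1}}{d-1}\Big)=\frac{\mathbb E[\xi^{d/2-2}]}{d-1}\,K_I(e_1).$$
The constant is finite because $d\ge3$. ∎

### C.4 Proof of Proposition 5.4

Use estimator (1) in case 4 of Lemma A.2. As shown there, the conditional law of the pool given $W$ does not depend on $\Sigma$, so neither does the estimator. Averaging Lemma A.1 over $W$ proves the claim. ∎

## D Auxiliaries

The results in this section are standard.

**Lemma D.1.** *Fix any design $X$ and let $\sigma=1$. If a possibly randomized estimator satisfies $M(\delta)\preceq M(\hat\beta)$ for all $\beta$, then $\delta=\hat\beta$ almost surely.*

**Proof.** The laws of $y$ for different $\beta$ are mutually absolutely continuous. If $Xu=0$, then $u^\top\hat\beta=0$, and the inequality at $\beta=0$ forces $u^\top\delta=0$.

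Now let $u=Sv\ne0$, and restrict the parameter to the line $\beta=tv$. The statistic $u^\top\hat\beta=v^\top X^\top y$ is sufficient. It is normal with mean $u^\top\beta$ and known variance. A scalar normal observation is admissible for its mean under squared loss (Blyth, 1951). If $u^\top\delta$ differed from $u^\top\hat\beta$ with positive probability, their average would have strictly smaller risk, and so would its conditional expectation given $u^\top\hat\beta$. This contradicts admissibility.

The two kinds of vector $u$ span $\mathbb R^d$, so $\delta=\hat\beta$. ∎

**Lemma D.2.** *Let $\sigma=1$. Suppose that $S$ is almost surely invertible, $\mathbb E\operatorname{Tr}V<\infty$, and $\delta$ is safe at $P$. Put*
$$G(\beta)=\mathbb E_\beta[\delta-\beta\mid S],\qquad M_S(\beta)=\mathbb E_\beta[(\delta-\beta)(\delta-\beta)^\top\mid S].$$
*For almost every $S$, the map $G$ is smooth, and its Jacobian $\nabla G$ satisfies*
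$$M_S-V\succeq\nabla G\,V+V\nabla G^\top+GG^\top.$$
*If $G\equiv0$ for almost every $S$, then $\delta=\hat\beta$ almost surely.*

**Proof.** Given $S$, the data have density $\exp(\beta^\top X^\top y-\beta^\top S\beta/2)$ with respect to their law at $\beta=0$. For almost every $S$, the conditional second moment of $\delta$ is finite at all $\beta\in\mathbb Z^d$. By convexity of the exponential, it is finite at all $\beta$. We may therefore differentiate $G=\mathbb E_\beta[\delta-\hat\beta\mid S]$ under the integral any number of times.

The score is $S(\hat\beta-\beta)$, so $\nabla G\,V=\mathbb E_\beta[(\delta-\hat\beta)(\hat\beta-\beta)^\top\mid S]$. Consequently,
$$M_S-V=\nabla G\,V+V\nabla G^\top+\mathbb E_\beta[(\delta-\hat\beta)(\delta-\hat\beta)^\top\mid S].\tag{10}$$
Jensen's inequality gives the stated bound. If $G\equiv0$, then (10) and safety give $\mathbb E\|\delta-\hat\beta\|^2\le0$. ∎

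**Fact D.3** (Muirhead, 1982, Chapters 2 and 3).

- For $\nu\ge d$, the density of $\mathcal W_d(\nu,\Sigma)$ at $S$ is
$$c_{d,\nu}(\det\Sigma)^{-\nu/2}(\det S)^{(\nu-d-1)/2}e^{-\operatorname{Tr}(\Sigma^{-1}S)/2}.$$
For $\nu\ge d+2$, we have $\mathbb ES^{-1}=\Sigma^{-1}/(\nu-d-1)$.

- For $n\ge d$, a standard Gaussian $n\times d$ matrix factors as $UT$. Here $U$ is uniform among matrices with orthonormal columns. It is independent of the upper triangular Cholesky factor
$$T=\begin{pmatrix}\tau&a^\top\\0&T_2\end{pmatrix}.$$
The blocks are independent, with $\tau^2\sim\chi^2_n$, $a\sim\mathcal N(0,I_{d-1})$ and $T_2^\top T_2\sim\mathcal W_{d-1}(n-1,I)$.

- Partition $\Lambda\sim\mathcal W_d(\nu,I)$ after its first coordinate. Then $\Lambda_{22}\sim\mathcal W_{d-1}(\nu,I)$ and $\Lambda_{21}\mid\Lambda_{22}\sim\mathcal N(0,\Lambda_{22})$. The Schur complement $\Lambda_{11}-\Lambda_{12}\Lambda_{22}^{-1}\Lambda_{21}$ is $\chi^2_{\nu-d+1}$ and is independent of $(\Lambda_{21},\Lambda_{22})$.

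**A cutoff function.** For $L>1$, let $\eta_L(r)$ equal $1$ on $[0,1]$, equal $1-\log r/\log L$ on $[1,L]$, and vanish for $r>L$. Then $\eta_L\uparrow1$ as $L\to\infty$, and
$$\int_0^\infty\eta_L'(r)^2\,r^p\,dr=\frac1{\log^2L}\int_1^Lr^{p-2}\,dr\le\frac1{\log L}\qquad\text{for all }p\le1.\tag{11}$$
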